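# SGD on Squashing Networks Converges Even When the Weights Diverge: An Iterated-Logarithm Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramaswamy, Bhatnagar and Saxena proposed that a network with squashing activations is stabilized by stabilizing its output layer alone. This is false for the hidden weights, which can diverge. We prove that it is true for the network itself, and we determine the form of the divergence. Train a tanh or sigmoid network with one hidden layer on a finite dataset, using stochastic gradient descent with step sizes of order $n^{-\alpha}$, $3/4<\alpha\le1$. Almost surely, if the output layer stays bounded, then the weight vector equals
$$\nu_1\log t+\nu_2\log\log t+\dots+\nu_r\log^{[r]}t+\theta(\infty)+o(1).$$
Here $t$ is the sum of the step sizes and the vectors $\nu_j$ are pairwise orthogonal. Hence the prediction converges at every input. If the weights diverge, the loss exceeds its limit by $(1+o(1))\|\nu_1\|^2/t$. Nothing is assumed about the width, the labels, separability or the initialization. The expansion holds for a general class of nonconvex objectives built from exponentials of linear forms. In particular, it holds with no stability hypothesis for stochastic binary networks of any depth and for policy gradients with log-linear policies.

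MSC class: Primary 62L20; secondary 68T07, 03C64, 90C40.

## 1 Introduction

The convergence theory of neural network training has developed in three stages. First, stochastic approximation showed that Stochastic Gradient Descent (SGD) makes the loss converge and the gradient vanish [2, 3]. This does not say that training settles on a predictor, since the iterates may wander along a level set. Second, Łojasiewicz inequalities were used to rule out such wandering for analytic losses, provided the iterates are bounded [4, 5]. Third, unbounded trajectories were analyzed, beginning with logistic regression [6] and homogeneous networks [7, 8].

Networks with squashing activations, such as tanh and sigmoid, fall between these theories. They are not homogeneous, and their weights can diverge [11]. Boundedness therefore remains a standing assumption, also in recent work on Deep Q-Learning [12]. Ramaswamy, Bhatnagar and Saxena [1] proposed an attractive way to remove it: control the output layer, and let the activation control the rest. Their Lemma 6 asserts that a bounded output layer forces a bounded input layer, and convergence is deduced from this. However, its proof only shows that the weights are finite over each finite horizon. Example 1 below shows that the implication fails.

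This leaves open the question behind the lemma. If the output layer is stable and the hidden weights escape to infinity, does training still produce a definite network? We show that it does.

### 1.1 Contributions and Relation to the Literature

Let $a(n)$ be the step sizes and $t(n)=\sum_{k<n}a(k)$. Write $\log^{[j]}$ for the $j$-fold iterated logarithm.

**The expansion.** Our main result, Theorem 2, gives
$$\theta(n)=\sum_{j=1}^{r}\nu_j\log^{[j]}t(n)+\theta(\infty)+o(1),\tag{1}$$
where $r\ge0$ and the $\nu_j$ are nonzero and pairwise orthogonal. The case $r=0$ is ordinary convergence. Tadić [4] proves that case under the step-size condition we use, assuming bounded iterates. Soudry et al. [6] found iterated logarithms, with a bounded remainder, for gradient descent on separable linear classification. That problem is convex. To our knowledge, no expansion of this kind was known for general nonconvex losses, even for gradient flow.

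**Convergence of the network.** For one hidden layer, a bounded output layer implies that all activations and predictions converge (Theorem 3). Any positive weight decay on the output layer alone makes this conclusion unconditional. For deeper networks the same holds when the layers after the first are bounded.

The closest general results show that the *direction* $\theta/\|\theta\|$ of a gradient flow converges. They are due to Grandjean [10] for semialgebraic potentials, Ji and Telgarsky [8] for homogeneous networks, and Do, Jentzen and Kuckuck [9] for definable potentials. A direction leaves an error $o(\|\theta\|)$ undetermined. This error contains the whole output layer, every neuron that stays bounded, and every preactivation on a limiting hyperplane. Expansion (1) reduces it to $o(1)$.

**Deep stochastic networks and policy gradients.** For stochastic binary networks, (1) holds for all layers at once, with no regularization. It also holds for log-linear policy gradients in every finite discounted Markov decision process, so the policy converges almost surely. Earlier analyses prove the different conclusion of optimality, for tabular policies [20] or under conditions on the features [21].

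**Deep Q-Learning.** Its updates are not gradients, and we do not claim (1) for it. We show that the logarithmic bound on the input layer survives for arbitrary bounded training signals (Theorem 1). This uses a variant of the perceptron cycling theorem [15].

**Method.** We study the loss as a function of $e^{\theta_1},\dots,e^{\theta_N}$. We find a direction of escape, factor out the corresponding exponential, and obtain a problem of the same type in one dimension less. Dividing a potential by its leading term is an idea from the proof of Thom's gradient conjecture by Kurdyka, Mostowski and Parusiński [13]. Recursion on an orthogonal complement appears in [6]. Comparing the weights with the logarithm of the loss is the normalized margin idea of [7, 8]. Lemma 6 is a form of Alessandrini's description of logarithmic limit sets [14].

## 2 Definitions and notations

Time indices appear in brackets and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes a finite constant that may change between lines. We write $A\asymp B$ when the ratio stays between two positive constants, $A\sim B$ when it tends to $1$, and $A\simeq B$ when $A-B$ has a finite limit as time tends to infinity.

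A set or map is **definable** if it is definable in $\mathbb R_{\rm an}^{\mathbb R}$. This structure is generated by the semialgebraic sets, the real powers $x\mapsto x^p$ on $(0,\infty)$, and the restrictions to compact boxes of functions analytic near those boxes. We use three published facts about it [16, 17, 18].

**Fact 1.** Definability is preserved by first-order formulas, hence by compositions, infima and partial derivatives. A definable subset of $\mathbb R$ is a finite union of points and intervals.

**Fact 2.** A definable family of nonempty sets has a definable selection.

**Fact 3.** A definable $h:(x_0,\infty)\to(0,\infty)$ is eventually $C^1$. There are $p\in\mathbb R$ and $A>0$ with $h(x)\sim Ax^p$ and $xh'(x)/h(x)\to p$.

A subset of $\mathbb R^N$ is **tame** if its image under the coordinatewise exponential is definable. A map is tame if its graph is. Affine maps and the maximum are tame, and so are compositions and finite-valued infima of tame maps. By Fact 3, every tame curve $z:(s_0,\infty)\to\mathbb R^k$ is eventually $C^1$ and satisfies
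$$z(s)\simeq sp,\qquad z'(s)\to p\qquad\text{for some }p\in\mathbb R^k.\tag{2}$$

A function $f$ on a tame set is **exp-definable** if $f(\log x_1,\dots,\log x_N)$ is definable. The following properties are immediate.

- Every function $e^{\langle p,\theta\rangle}$ is exp-definable.
- Definable functions of exp-definable functions are exp-definable. So are partial derivatives, because $\partial_{\theta_i}=x_i\partial_{x_i}$.
- If $f>0$ is exp-definable, then $\log f$ is tame.
- A bounded tame function is exp-definable, because the logarithm is definable on compact subintervals of $(0,\infty)$.

We consider iterations
$$\theta(n+1)=\theta(n)-a(n)\big[\nabla L(\theta(n))+M(n+1)\big]\tag{3}$$
in $\mathbb R^N$, adapted to a filtration $\mathcal F(n)$, with $\mathbb E[M(n+1)\mid\mathcal F(n)]=0$. We call (3) **regular on** an open set $\Omega$ if:

1. on $\Omega$, the function $L$ is exp-definable and bounded below, and $\nabla L$ is bounded and Lipschitz;
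2. $\mathbb E[\|M(n+1)\|^2\mid\mathcal F(n)]\le C$ whenever $\theta(n)\in\Omega$.

## 3 Network architectures and the loss functions

### 3.1 Regression and classification

As in [1], we split the weights into the input layer $\theta^{Wu}=(W,u)$ and the remaining weights $\theta^{vb}$. The network is
$$F(x,\theta)=\Phi\big(\sigma(Wx+u),\theta^{vb}\big).$$
With one hidden layer, $\Phi(h,(V,b))=Vh+b$ and $\theta^{vb}$ is the output layer. For a deep network, $\Phi$ comprises all layers after the first.

**Assumption 1.** The activation $\sigma$ is tanh or sigmoid. The map $\Phi$ and each loss $\ell(\cdot,y)$ are everywhere real-analytic. The dataset $\{(x_i,y_i)\}_{i\le m}$ is finite.

The squared loss and the softmax cross-entropy both qualify. The objective is
$$L(\theta)=\frac1m\sum_{i=1}^m\ell(F(x_i,\theta),y_i)+\lambda\|\theta^{vb}\|^2,\qquad\lambda\ge0.$$
The input layer is not penalized. Each step of (3) uses either the full dataset or a fresh uniformly sampled mini-batch.

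**Lemma 1.** *Under Assumption 1, (3) is regular on $\Omega_B=\{\|\theta^{vb}\|_\infty<B\}$ for every $B>0$.*

*Proof.* Each $\sigma(\langle W_{k:},x_i\rangle+u_k)$ is a bounded rational function of an exponential of a linear form in $\theta$. On $\Omega_B$ the coordinates of $\theta^{vb}$ are bounded and tame. All these quantities are therefore exp-definable and take values in a compact box. As $L$ is an analytic function of them, it is exp-definable and bounded on $\Omega_B$. Since $\sigma'$ and $\sigma''$ are bounded, every sample loss has bounded first and second derivatives on the convex set $\Omega_B$. ∎

### 3.2 Deep stochastic networks and policy gradients

In a **stochastic binary network**, each unit outputs $1$ with probability $\mathrm{sigmoid}(\langle w,h\rangle)$ and $0$ otherwise. Here $w$ is its weight vector, and $h$ is the previous layer's output with a constant $1$ appended. The depth is arbitrary and the dataset is finite. Let $L$ be the expectation of any real function of the output bits and the label. The gradient is estimated by that function times the score of the sampled bits [19].

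A **log-linear policy** in a finite discounted Markov decision process is $\pi_\theta(a\mid x)\propto e^{\langle\theta,\phi(x,a)\rangle}$, with arbitrary features $\phi$. Let $-L$ be its expected discounted return. We allow any unbiased gradient estimator with bounded conditional variance.

**Lemma 2.** *In both settings, (3) is regular on $\mathbb R^N$.*

*Proof.* In a binary network each $h$ ranges over a finite set. So $L$ is a polynomial in finitely many sigmoids of linear forms, and the estimator is bounded. For a policy, $L$ is a rational function of the action probabilities. Its denominator $\det(I-\gamma P_\pi)$ does not vanish on the compact set of policies, where $\gamma<1$ is the discount factor and $P_\pi$ is the transition matrix. In both cases the probabilities are exp-definable and have bounded first and second derivatives. ∎

### 3.3 Deep Q-Learning

Let the state space be finite. Let $X$ be the set of state vectors, each with a constant $1$ appended. The weights $w=(W_{k:},u_k)$ of a first-layer neuron obey
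$$w(n+1)=w(n)+a(n)\sum_{x\in X}c_x(n)\,\sigma'(\langle w(n),x\rangle)\,x,\tag{4}$$
where $c_x(n)$ is the backpropagated Bellman error. If the rewards and $\theta^{vb}(n)$ are bounded, then so are the $c_x(n)$. This holds for every exploration and replay scheme, with or without a target network.

## 4 Algorithm, stability and growth bounds

**Assumption 2.** The step sizes are deterministic and positive, $t(n)\to\infty$, and $\sum_na(n)^2t(n+1)^{2\beta}<\infty$ for some $\beta>1$.

This holds for $a(n)=a(0)(n+1)^{-\alpha}$ with $3/4<\alpha\le1$.

### 4.1 The output layer behavior

The following elementary lemma gives one way to ensure our stability hypothesis. The backward induction over layers follows [1].

**Lemma 3.** *Consider a fully connected tanh or sigmoid network with an affine output layer, trained as in Section 3.1 with the squared or cross-entropy loss. If $\lambda>0$ and Assumption 2 holds, then $\limsup_n\|\theta^{vb}(n)\|\le B_0$ for a deterministic $B_0$ that does not depend on $\theta(0)$.*

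*Proof.* Let $V$ denote the output weights together with their biases. For large $n$,
$$\|V(n+1)\|\le(1-2\lambda a(n))\|V(n)\|+Ca(n).$$
For the cross-entropy, this holds because the loss gradient in $V$ is bounded. For the squared loss, that gradient is a bounded term plus a uniformly bounded positive semidefinite operator applied to $V$, and the inequality holds once $a(n)$ is small. Hence $\limsup\|V(n)\|\le C/(2\lambda)$.

The loss gradient in any other layer is bounded in terms of the layers after it, since the activations and their derivatives are bounded. The same inequality therefore applies to each penalized layer in turn. ∎

### 4.2 The input layer behavior

**Lemma 4.** *For every finite $X\subset\mathbb R^d$ there is $D(X)<\infty$ with the following property. If a finite or infinite sequence satisfies*
$$\|w(k+1)-w(k)\|\le1,\qquad w(k+1)-w(k)\in\operatorname{span}\{x\in X:|\langle w(k),x\rangle|\le1\},$$
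*then $\|w(k)-w(0)\|\le D(X)$ for all $k$.*

*Proof.* We use induction on $|X|$, with $D(\emptyset)=0$. After projecting, we may assume that the sequence lies in $\operatorname{span}X$. Let $D'$ be the largest constant for a proper subset of $X$. Choose $\rho$ so that every $w\in\operatorname{span}X$ with $\|w\|\ge\rho$ satisfies $|\langle w,x\rangle|>1+D'\|x\|$ for some $x\in X$.

Let $k_0$ be the first index with $\|w(k_0)\|\ge\rho$, if there is one, and let $x$ be the corresponding vector. This vector is unavailable as long as the sequence is within $D'$ of $w(k_0)$. As long as it is unavailable, the hypothesis for $X\setminus\{x\}$ keeps the next term within $D'$ of $w(k_0)$. So both statements hold from $k_0$ on, and $D(X)=2\rho+1+D'$ suffices. ∎

**Theorem 1.** *Suppose that (4) holds with $a(n)$, $c_x(n)$ and $\sigma'$ bounded. Put $\omega(R)=\sup_{|z|>R}|\sigma'(z)|$. Then*
$$\|w(n)\|\le C\inf_{R\ge1}\big(R+t(n)\omega(R)\big)\qquad\text{for all }n.$$
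*As $t(n)\to\infty$, this is $O(\log t(n))$ for tanh and sigmoid, $O(\sqrt{\log t(n)})$ for the tGELU activation of [1], and $O(1)$ if $\sigma'$ has compact support.*

*Proof.* Fix $n$ and $R$. Let $e(k)$ be the part of the $k$-th increment that comes from inputs with $|\langle w(k),x\rangle|>R$. Then $\sum_{k<n}\|e(k)\|\le Ct(n)\omega(R)$. Put $R'=C(R+t(n)\omega(R))$ with $C$ large. The sequence $\big(w(k)-\sum_{j<k}e(j)\big)/R'$, $k\le n$, satisfies the hypotheses of Lemma 4. The bound follows. ∎

A growth bound does not exclude oscillation. To exclude it we use the gradient structure.

## 5 Convergence Analysis

### 5.1 Gradient inequalities at infinity

Throughout this subsection, $f$ is an exp-definable $C^1$ function on an open subset of $\mathbb R^N$. Where $f>0$, we put $\psi=-\log f$.

**Lemma 5.** *There is $c_0\in(0,1)$ such that $\|\nabla f\|\ge c_0f$ wherever $0<f<c_0$.*

*Proof.* Otherwise Fact 2 gives a tame curve $\theta(s)$ along which $\psi>s$ and $\|\nabla\psi\|<e^{-s}$. By (2), $\theta'(s)$ is eventually bounded, so $\frac d{ds}\psi(\theta(s))\to0$. This contradicts $\psi>s$. ∎

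The next lemma turns an error $o(s)$ along a sequence into an error $O(1)$ along a curve.

**Lemma 6.** *Let $\Gamma:Y\to\mathbb R^k$ be a tame map. Suppose that $\theta_j\in Y$, $s_j\to\infty$ and $\Gamma(\theta_j)/s_j\to p$. Then there is a tame curve $\theta(s)\in Y$ such that $\Gamma(\theta(s))-sp$ and $\theta'(s)$ are bounded for large $s$, and $\frac d{ds}\Gamma(\theta(s))\to p$.*

*Proof.* The function $h(s)=\inf_{\theta\in Y}\|\Gamma(\theta)-sp\|_\infty$ is tame, and $h(s_j)=o(s_j)$. By (2), it is bounded for large $s$. Use Fact 2 to select $\theta(s)$ with $\|\Gamma(\theta(s))-sp\|_\infty\le h(s)+1$. Now apply (2) to $\theta(s)$ and to $\Gamma(\theta(s))$. ∎

We deduce that near any ray, the graph of $\psi$ is tangent to that ray up to an exponentially small error.

**Lemma 7.** *Let $\Pi$ be the orthogonal projection onto a subspace $E$, and let $\Pi^\perp=I-\Pi$ and $\xi=\Pi\nabla\psi$. For every $\nu\in E$ and $\kappa>0$ there is $c\in(0,\kappa]$ such that*
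$$|\langle\xi,\nu\rangle-1|\le f^c\|\xi\|\tag{5}$$
*at every point where*
$$0<f<c,\qquad\|\Pi^\perp\nabla\psi\|\le f^\kappa\|\xi\|,\qquad\|\Pi\theta-\psi\nu\|\le c\psi.$$

*Proof.* Consider the tame set
$$Y=\{0<f<c_0,\ \ \|\Pi^\perp\nabla\psi\|\le f^\kappa\|\xi\|,\ \ \langle\xi,\nu\rangle\ne1\}.$$
On $Y$, Lemma 5 gives $\|\xi\|\ge c_0/2$. Hence $q=|\langle\xi,\nu\rangle-1|/\|\xi\|$ is positive, exp-definable and bounded above.

If the lemma fails for $c=1/j$ and all large $j$, there are points $\theta_j\in Y$ along which
$$\psi\to\infty,\qquad\Pi\theta/\psi\to\nu,\qquad(\log q)/\psi\to0.$$
Apply Lemma 6 with $\Gamma=(\Pi\theta,\psi,\log q)$ and $p=(\nu,1,0)$. Along the resulting curve, $\log q$ is bounded and $f\to0$. The chain rule gives
$$1+o(1)=\frac{d\psi}{ds}=\langle\xi,\nu+o(1)\rangle+O(f^\kappa\|\xi\|).$$
Dividing by $\|\xi\|\ge c_0/2$ shows that $q\to0$, a contradiction. ∎

### 5.2 Perturbed gradient flows

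For the induction, we need a statement in which only some coordinates follow a gradient flow. The other coordinates may move freely, provided the function barely depends on them.

**Proposition 1.** *Let $f$ be exp-definable and $C^1$ on an open set $\Omega$, and let $\Pi$ be the orthogonal projection onto a subspace $E$. Let $\theta:[t_0,\infty)\to\Omega$ be locally Lipschitz, with $f(\theta(t))$ bounded below. Fix $\beta>1$ and put*
$$y=\Pi\theta,\qquad G=\|\Pi\nabla f(\theta)\|,\qquad\varepsilon=t^{-\beta}(1+G).$$
*Suppose that for almost every large $t$,*
$$\|\dot y+\Pi\nabla f\|\le\varepsilon,\qquad\|\Pi^\perp\nabla f\|\le\varepsilon,\qquad|\langle\Pi^\perp\nabla f,\dot\theta\rangle|\le\varepsilon^2.\tag{6}$$
*Then $f(\theta(t))$ has a finite limit $f_\infty$, and $\int^\infty G^2dt<\infty$. There are $r\ge0$ and nonzero pairwise orthogonal vectors $\nu_1,\dots,\nu_r\in E$ with*
$$y(t)\simeq\sum_{j=1}^r\nu_j\log^{[j]}t.$$
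*If $r\ge1$, then $f(\theta(t))-f_\infty\sim\|\nu_1\|^2/t$.*

With $E=\mathbb R^N$, this includes every gradient flow of $f$ that exists for all time and along which $f$ is bounded below.

*Proof.* We use induction on $\dim E$. The induction hypothesis is needed only in Step 5, which is not reached when $E=\{0\}$. Functions are evaluated along the curve, and all estimates are for sufficiently large $t$.

**Step 1: a decreasing function.** The chain rule and (6) give
$$|\dot f+G^2|\le\varepsilon G+\varepsilon^2,\tag{7}$$
and therefore $\dot f\le-G^2/2+Ct^{-2\beta}$. Choose
$$1<\beta_1<\beta_2<\beta_3<\beta,\qquad2\beta_2<\beta_3+1,$$
and put $H=f+t^{-\beta_3}$. Since $2\beta>\beta_3+1$, we have $\dot H<-G^2/2$. Thus $f$ converges and $\int G^2dt<\infty$. Subtract a constant from $f$ so that $f_\infty=0$. Then $H>0$, and $\Psi=-\log H$ increases to infinity.

Let $\mathcal T=\{t:f\ge t^{-\beta_2}\}$. Outside $\mathcal T$ we have $H<2t^{-\beta_2}$, so
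$$G\le t^{-\beta_1}+t^{\beta_1}G^2\le t^{-\beta_1}+C(-\dot H)H^{-\beta_1/\beta_2}.$$
The right side is integrable. By (6),
$$\int_{\mathcal T^c}\|\dot y\|\,dt<\infty.\tag{8}$$

**Step 2: a new clock.** By the choice of exponents, there is $\kappa>0$ such that on $\mathcal T$,
$$t^{-\beta}\le t^{-\beta_3}\le f^{1+2\kappa},\qquad t^{-\beta_3-1}\le f^{2+2\kappa}.$$
On $\mathcal T$, Lemma 5 and (6) give $c_0f\le G+\varepsilon$. Hence $G\ge c_0f/2$, and then $\varepsilon\le f^\kappa G$.

Put $\psi=-\log f$ and $\xi=\Pi\nabla\psi$, so that $\|\xi\|=G/f\ge c_0/2$. From (6) and (7) we obtain, on $\mathcal T$,
$$\|\dot y-f\xi\|\le f^{1+\kappa}\|\xi\|,\qquad\|\Pi^\perp\nabla\psi\|\le f^\kappa\|\xi\|,\tag{9}$$
$$\Psi=\psi+O(f^\kappa),\qquad\dot\Psi=f\|\xi\|^2\big(1+O(f^\kappa)\big).\tag{10}$$

Define the clock $s(t)$ by $ds=\mathbf 1_{\mathcal T}f\,dt$. Integrals against $ds$ involve only times in $\mathcal T$. Since $f\le H=e^{-\Psi}$ and $\|\xi\|\ge c_0/2$, for every $c>0$ we have
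$$\int f^c\big(\|\xi\|+\|\xi\|^2\big)\,ds\le C\int e^{-c\Psi}\,d\Psi<\infty.\tag{11}$$
Combining (8)–(11) gives
$$y(t)\simeq\int^t\xi\,ds,\qquad\Psi(t)\simeq\int^t\|\xi\|^2ds+J(t),\tag{12}$$
where $J(t)=\int^t\mathbf 1_{\mathcal T^c}\,d\Psi$ is nondecreasing.

**Step 3: the ratio $y/\Psi$ converges.** This ratio is bounded, by (12) and $\|\xi\|\ge c_0/2$. Let $\nu\in E$ be a cluster point *of smallest norm*. Let $c$ be the constant of Lemma 7 for $\nu$ and $\kappa$.

Suppose that $y/\Psi$ does not converge to $\nu$. By continuity, there are $\rho\in(0,c/2)$ and intervals $[t_j,T_j]$, with $t_j\to\infty$, such that:

- $y(t_j)/\Psi(t_j)\to\nu$;
- $\|y/\Psi-\nu\|\le\rho$ on $[t_j,T_j]$, with equality at $T_j$.

By (9) and (10), Lemma 7 applies on $[t_j,T_j]\cap\mathcal T$ for large $j$. Write $\Delta$ for increments over $[t_j,T_j]$. From (5), (11) and (12),
$$\Delta s=\langle\Delta y,\nu\rangle+o(1).$$
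The Cauchy–Schwarz inequality and (12) give
$$\|\Delta y+o(1)\|^2\le\Delta s\,\big(\Delta\Psi+o(1)\big).\tag{13}$$

Pass to a subsequence along which $y(T_j)/\Psi(T_j)\to\nu+z$ and $\Delta\Psi/\Psi(T_j)\to\mu\in[0,1]$. Then $\|z\|=\rho$ and $\Delta y/\Psi(T_j)\to z+\mu\nu$. Dividing (13) by $\Psi(T_j)^2$ yields
$$\|z+\mu\nu\|^2\le\mu\langle z+\mu\nu,\nu\rangle,\qquad\text{that is,}\qquad\|z\|^2+\mu\langle z,\nu\rangle\le0.$$
But $\nu+z$ is also a cluster point, so $\|\nu+z\|\ge\|\nu\|$. This says that $\langle z,\nu\rangle\ge-\|z\|^2/2$. Together, the two inequalities force $z=0$, a contradiction.

Thus $y/\Psi\to\nu$, and (5) holds at all large times in $\mathcal T$.

If $\nu=0$, then (5) reads $1\le f^c\|\xi\|$. Hence $\int\|\xi\|\,ds\le\int f^c\|\xi\|^2ds<\infty$, and $y$ converges by (12). The proposition then holds with $r=0$. From now on, let $\nu\ne0$.

**Step 4: the leading term.** Let $\Pi'$ be the orthogonal projection onto $E'=E\cap\nu^\perp$. Define
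$$\tau(\theta)=\frac{\langle\theta,\nu\rangle}{\|\nu\|^2},\qquad g=\psi-\tau,\qquad\eta=\Pi'\nabla g=\Pi'\xi.$$
Then
$$\nabla g-\eta=\frac{\langle\xi,\nu\rangle-1}{\|\nu\|^2}\,\nu+\Pi^\perp\nabla\psi.\tag{14}$$
On $\mathcal T$, inequalities (5) and (9) give
$$\|\xi\|\le C(1+\|\eta\|),\qquad\|\nabla g-\eta\|\le Cf^c(1+\|\eta\|).\tag{15}$$
Inequality (5) also gives $\|\xi\|^2=\|\nu\|^{-2}+\|\eta\|^2+O(f^c\|\xi\|^2)$. By (5), (11) and (12),
$$\tau\simeq\frac{s}{\|\nu\|^2},\qquad\Psi-\tau\simeq\int^t\|\eta\|^2ds+J(t).\tag{16}$$
Step 3 shows that $\tau/\Psi\to1$. Hence $s\to\infty$ and $\Psi-\tau=o(s)$.

By (16), $\Psi-\tau$ either converges or tends to $+\infty$. In the second case, the exp-definable function $fe^\tau=e^{-g}$ tends to zero along $\mathcal T$. Lemma 5, applied to this function, bounds $\|\nabla g\|$ below on $\mathcal T$. By (15), $\|\eta\|$ is then bounded below as well. Now (16) makes $\Psi-\tau$ grow at least linearly in $s$, a contradiction.

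So $\Psi-\tau$ converges, and $H\sim Ae^{-s/\|\nu\|^2}$ for some $A>0$. Since $\dot s\le H$, the function $e^{s/\|\nu\|^2}$ has bounded derivative in $t$. Hence $H\ge1/(Ct)$. As $f=H-t^{-\beta_3}$ and $\beta_2>1$, *every large time belongs to $\mathcal T$*.

It follows that $\dot s=f\sim Ae^{-s/\|\nu\|^2}$. Integration gives $e^{s/\|\nu\|^2}\sim At/\|\nu\|^2$. Therefore
$$f\sim\frac{\|\nu\|^2}{t},\qquad s\simeq\|\nu\|^2\log t,\qquad\tau\simeq\log t,\qquad g\to g_\infty\in\mathbb R.\tag{17}$$

**Step 5: reduction of the dimension.** Put $\hat f=-g$ on the open set
$$\hat\Omega=\{\theta\in\Omega:f>0,\ |g-g_\infty|<1\}.$$
This function is $C^1$, tame and bounded, hence exp-definable. The curve eventually lies in $\hat\Omega$. Since $\dot s=f>0$, we may use $s$ as its time parameter.

We check (6) for $\hat f$ and $E'$. Note that $\Pi'\nabla\hat f=-\eta$. By (9) and (15),
$$\Big\|\frac{d(\Pi'\theta)}{ds}-\eta\Big\|+\|\nabla g-\eta\|\le Cf^c(1+\|\eta\|).$$
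By (14), (5), (9) and the third inequality in (6),
$$\Big|\Big\langle\nabla g-\eta,\frac{d\theta}{ds}\Big\rangle\Big|\le Cf^c\|\xi\|^2+\frac{\varepsilon^2}{f^2}\le Cf^c(1+\|\eta\|)^2,$$
where we used $\varepsilon\le f^{1+\kappa}\|\xi\|$. Now $f$ decays exponentially in $s$. So all three inequalities in (6) hold in the time $s$, with $\beta=2$.

The induction hypothesis gives nonzero pairwise orthogonal vectors $\nu_2,\dots,\nu_r\in E'$, possibly none, with
$$\Pi'\theta\simeq\sum_{j=2}^r\nu_j\log^{[j-1]}s.$$
By (17), $\log^{[j-1]}s\simeq\log^{[j]}t$ for every $j\ge2$. Finally, $y=\tau\nu+\Pi'\theta$. The proposition follows with $\nu_1=\nu$. ∎

### 5.3 Stochastic gradient descent

**Theorem 2.** *Let Assumption 2 hold, and let (3) be regular on $\Omega$. The following statements hold almost surely on the event that $\Omega$ contains the unit ball around $\theta(n)$ for all large $n$.*

1. *There are $r\in\{0,\dots,N\}$, nonzero pairwise orthogonal vectors $\nu_1,\dots,\nu_r$ and a vector $\theta(\infty)$, all depending on the sample path, for which (1) holds.*
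2. *$\nabla L(\theta(n))\to0$ and $L(\theta(n))\to L_\infty$, where $L_\infty$ belongs to a finite set determined by $L$ and $\Omega$.*
3. *If the iterates are unbounded, then $L(\theta(n))-L_\infty\sim\|\nu_1\|^2/t(n)$.*

*Proof.* The martingale
$$\sum_na(n)\,t(n+1)^\beta M(n+1)\,\mathbf 1\{\theta(n)\in\Omega\}$$
is bounded in $L^2$, so it converges almost surely. On the stated event, summation by parts shows that
$$R(n)=\sum_{k\ge n}a(k)M(k+1)$$
is well defined and is $o(t(n+1)^{-\beta})$. Assumption 2 also gives $a(n)=o(t(n+1)^{-\beta})$.

Set $\bar\theta(t(n))=\theta(n)-R(n)$ and interpolate linearly. On $(t(n),t(n+1))$, the derivative of $\bar\theta$ is $-\nabla L(\theta(n))$, and $\|\bar\theta(t)-\theta(n)\|=o(t^{-\beta})$. Hence $\bar\theta(t)\in\Omega$ eventually. Since $\nabla L$ is Lipschitz,
$$\Big\|\frac{d\bar\theta}{dt}+\nabla L(\bar\theta)\Big\|=o(t^{-\beta}).$$
Proposition 1 applies with $E=\mathbb R^N$. Both $\theta(n)-\bar\theta(t(n))$ and the corresponding difference of losses are $o(t(n)^{-\beta})$. This proves statements 1 and 3, and the convergence of the loss.

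The function $\|\nabla L(\bar\theta(t))\|$ is Lipschitz and square integrable, so it tends to zero. Thus $L_\infty$ lies in the definable set
$$Z=\Big\{z\in\mathbb R:\inf_{\theta\in\Omega}\big(|L(\theta)-z|+\|\nabla L(\theta)\|\big)=0\Big\}.$$
For any $z$, Lemma 5 applied to $\pm(L-z)$ shows that a punctured neighborhood of $z$ misses $Z$. So $Z$ contains no interval, and it is finite by Fact 1. ∎

We now collect the consequences for the models of Section 3.

**Theorem 3.** *Let Assumption 2 hold.*

1. *Consider regression or classification under Assumption 1. Almost surely on the event $\{\sup_n\|\theta^{vb}(n)\|<\infty\}$, expansion (1) holds, $\theta^{vb}(n)$ converges, and $F(x,\theta(n))$ converges for every input $x$. In the setting of Lemma 3, this event has probability one, and the limiting loss lies in a finite set that does not depend on the initialization or the random seed.*
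2. *For a stochastic binary network of any depth, almost surely (1) holds and the output distribution converges for every input.*
3. *For a log-linear policy, almost surely (1) holds and $\pi_{\theta(n)}$ converges.*

*Proof.* For statement 1, apply Lemma 1 and Theorem 2 on each $\Omega_B$, $B\in\mathbb N$. In the setting of Lemma 3, the single set $\Omega_{B_0+2}$ suffices. For the other two statements, apply Lemma 2 and Theorem 2 on $\mathbb R^N$.

On a sample path where (1) holds, every linear form $\langle p,\theta(n)\rangle$ has a limit in $[-\infty,\infty]$. Indeed, the first nonzero coefficient $\langle p,\nu_j\rangle$ determines an infinite limit. If there is none, the limit is $\langle p,\theta(\infty)\rangle$.

Consequently, every bounded coordinate converges, and so does the tanh or sigmoid of every linear form. So does each probability
$$\pi_{\theta(n)}(a\mid x)=\Big(\sum_{a'}e^{\langle\theta(n),\,\phi(x,a')-\phi(x,a)\rangle}\Big)^{-1}.$$
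The network outputs are continuous functions of these quantities. ∎

The proof uses the recursion only for large $n$. If the output layer is clipped as in [1], the convergence in statement 1 therefore still holds on paths where that layer is bounded and clipping occurs finitely often.

## 6 Examples

**Example 1: divergence with a bounded output layer.** Take $F(x,\theta)=v\tanh(Wx+u)$, the data $(0,1)$ and $(1,1)$, the squared loss, and $\lambda=1$. Use full-batch steps with $a(n)\le1/4$, starting from $(W,u,v)=(0,1,1/2)$.

Put $T_x=\tanh(Wx+u)$. As long as $W\ge0$ and $u\ge1$, both $T_0$ and $T_1$ lie in $[3/4,1)$. The new value of $v$ is a convex combination of $v$ and the numbers $T_x/(1+T_x^2)\in[12/25,1/2]$. The input layer moves by
$$a(n)\sum_{x\in\{0,1\}}v(1-vT_x)(1-T_x^2)\,(x,1).$$
By induction, $v(n)\in[12/25,1/2]$ for all $n$, and $W$ and $u$ increase. Their increments satisfy
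$$\Delta u\asymp a(n)e^{-2u},\qquad\Delta W\asymp a(n)e^{-2u-2W}.$$
Summing gives $e^{2u(n)}\asymp t(n)$, and then $e^{2W(n)}\asymp\log t(n)$. With Theorem 3,
$$u(n)\simeq\tfrac12\log t(n),\qquad W(n)\simeq\tfrac12\log\log t(n).$$
So the input layer diverges, and the second term of (1) already occurs for one neuron and two data points.

**Example 2: the stability hypothesis cannot be dropped from (1).** Consider gradient flow for the squared loss, with $\lambda=0$, $F=v\tanh(wx)$ and the data $(1,1)$, $(2,2)$. Put $z=(v\tanh w,\,v\tanh2w)$. Since $z_2/z_1=2/(1+\tanh^2w)$, the loss has infimum zero, which is not attained.

On a sufficiently low sublevel set, $w$ is small, $|v|\asymp1/|w|$, and $\|z-(1,2)\|\ge v^{-2}/C$. There, the Jacobian of $(w,v)\mapsto z$ has norm of order $|v|$ and determinant of order $|v||w|^3\asymp v^{-2}$. Its smallest singular value is thus of order $|v|^{-3}$, and
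$$\|\nabla L\|\ge|v|^{-5}/C.$$
A flow that starts in this open set stays in it. Since $\int\|\nabla L\|^2dt<\infty$, we get $\int v^{-10}dt<\infty$. Hence $v$ is not $O(t^{1/10})$, and (1) fails.

The same computation applies to $F=\tanh(v\tanh(wx))$ with labels $\tanh1$ and $\tanh2$. Here $v$ is a second hidden layer and the output weight is fixed at $1$. So in a deterministic deep network, a bounded output layer does not give logarithmic growth beyond the first layer.

## 7 Conclusions

For a tanh or sigmoid network with one hidden layer, stabilizing the output layer is enough to make SGD converge to a definite predictor. The hidden weights may diverge, but only along finitely many orthogonal directions, at the speeds $\log t,\log\log t,\dots$, and what remains converges. The same description holds unconditionally for deep stochastic binary networks and log-linear policy gradients.

The theorems do not assert that the limit is optimal or that it is the same for all random seeds. The expansion is proved for finite data and for the step sizes of Assumption 2. It does not cover activations with Gaussian tails, such as tGELU, or Deep Q-Learning. For these we have only the growth bound of Theorem 1. We leave open whether predictions must converge when a later layer of a deterministic network diverges.
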